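# Rank, Max-Norm and Abstention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the max-norm needed to fit a low-rank sign matrix when the fit may abstain on an $\epsilon$ fraction of the entries but may never have the wrong sign. For rank-$d$ factorizations with one binary factor and one arbitrary real factor, we show that the worst-case answer is $\exp(\tilde\Theta(\sqrt{d\log(1/\epsilon)}))$, compared with $\exp(\Theta(d))$ without abstention. The bounds match up to a factor of $\sqrt{\log d}$ in the exponent for all $2^{-d}\le\epsilon\le 1/4$, and they also hold for the trace-norm. In particular, every distribution on the Boolean cube admits a single embedding in which all halfspaces, whatever their weights, have subexponentially small margin on most points and misclassify none.

## 1 Introduction

Consider a sign matrix $Y_{ij}=\operatorname{sign}\langle u_i,v_j\rangle$ generated by $d$-dimensional factors, and suppose we wish to fit it with a matrix of low max-norm. The max-norm is convex and controls generalization, which makes it an attractive substitute for the rank. What does the substitution cost?

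If every entry must be fitted with a margin, the cost can be large. Srebro and Shraibman [1] showed that the max-norm required is not bounded by any polynomial in $d$ and the logarithm of the matrix size. Exponential gaps followed [2, 3, 4]. Even for $u_i\in\{0,1\}^d$, Sherstov [5] showed that max-norm $2^{\Omega(d)}$ can be necessary, matching the trivial upper bound.

Srebro and Shraibman asked whether such gaps disappear when a few entries are given up. There are two ways to give up an entry. We may allow an arbitrary value there. Or we may only allow the fit to *abstain*, by taking a value too small to provide a margin but not of the wrong sign. The distinction matters for convex methods, since under the hinge loss a few large values of the wrong sign can ruin a fit, while an abstention costs at most one.

In this paper we determine the cost under abstention when one factor is discrete. Suppose the $u_i$ have integer entries bounded by $Q$, and the $v_j$ are arbitrary real vectors. We show that max-norm
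$$\exp\Big(O\big(\sqrt{d\,\ln(2dQ)\,\ln(1/\epsilon)}\big)\Big)$$
suffices to provide a margin on all but an $\epsilon$ fraction of every column, with no wrong signs (Section 4). The rows may be weighted by any distribution, and their embedding does not depend on the columns. The main step is a connection between margins and lattice point counts (Section 3).

We then show that for binary factors $\exp(\Omega(\sqrt{d\ln(1/\epsilon)}))$ is necessary, even for the normalized trace-norm (Section 5). A lower bound of $\exp(\Omega(\sqrt d))$ persists if we abstain on 99% of the entries.

These results do not settle the question of [1] in full. The upper bound needs bounded precision in one factor, and the lower bound needs the ban on wrong signs.

**Embedding Halfspaces with a Margin** For arbitrary real factors, Forster's theorem [6] gives max-norm $\sqrt{2d}$ with no wrong signs, but guarantees a margin on only a $1/(2d)$ fraction of the entries. Haussler's packing bound [7] covers a $1-\epsilon$ fraction with max-norm $(1/\epsilon)^{O(d)}$. Under the uniform distribution on the cube, halfspaces have low-weight approximators [8].

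The closest result we know for arbitrary distributions on the cube is Srinivasan's construction of probabilistic polynomials of degree $\tilde O(\sqrt d)$ for halfspaces [9]. Such polynomials take uncontrolled values where they err, and so give no bound on the hinge loss. Their wrong signs cannot be removed while keeping the same entrywise guarantee and a subexponential norm: averaging over the randomness would then give a margin on every entry, contradicting [5]. Our embedding is instead adapted to the distribution.

Kamath, Montasser and Srebro [10] study approximate versions of dimension and margin in general. Alman, Patel and Servedio [11] obtain a square-root exponent for learning functions of a few halfspaces, using Forster transforms. Wunderlich [12] shows that the Hadamard matrix retains large max-complexity after a third of its signs are changed.

## 2 Preliminaries

**Notation** We follow [1]. For $X\in\mathbb R^{n\times m}$, the max-norm $\|X\|_{\max}$ is the minimum, over factorizations $X=UV'$, of the largest Euclidean row norm of $U$ times that of $V$. The trace-norm $\|X\|_\Sigma$ is the sum of the singular values. They satisfy $\|X\|_\Sigma/\sqrt{nm}\le\|X\|_{\max}$.

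**Abstention** For $Y\in\{\pm1\}^{n\times m}$, let $\mathrm{SP}_\epsilon(Y)$ be the set of matrices $X$ such that $X_{ij}Y_{ij}\ge0$ for *all* entries and $X_{ij}Y_{ij}\ge1$ for all but an $\epsilon$ fraction of them.

**Complexity** The max-complexity and trace-complexity with abstention are
$$\mathrm{mc}_\epsilon(Y)=\min_{X\in\mathrm{SP}_\epsilon(Y)}\|X\|_{\max},\qquad \mathrm{tc}_\epsilon(Y)=\min_{X\in\mathrm{SP}_\epsilon(Y)}\frac{\|X\|_\Sigma}{\sqrt{nm}}.$$
Thus $\mathrm{tc}_\epsilon\le\mathrm{mc}_\epsilon$, and $\epsilon=0$ gives the measures $\mathrm{mc}$ and $\mathrm{tc}$ of [1].

We call $Y$ a *$(d,Q)$-matrix* if $Y_{ij}\langle u_i,v_j\rangle>0$ for all $i,j$, for some $u_i\in\{-Q,\dots,Q\}^d$ and $v_j\in\mathbb R^d$. A threshold can be included by adding a constant coordinate. Since the $v_j$ are unrestricted, the inner products may differ in magnitude by arbitrarily large factors. Throughout, we write
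$$N=d+1,\qquad D=d\ln(1+4NdQ)=O(d\ln(2dQ)).$$

**Extreme Values** A $(d,Q)$-matrix has at most $(2Q+1)^d\le e^D$ distinct rows. Assigning orthonormal vectors to the possible values of $u_i$ gives
$$\mathrm{mc}(Y)\le e^{D/2}.\tag{1}$$

## 3 Margins and Lattice Points

Fix $u_1,\dots,u_n\in\{-Q,\dots,Q\}^d$. We associate with each set of rows a smoothed count of the lattice points in a dilate of its symmetric convex hull. We show that if some row is forced to have a small margin, then discarding the rows farther from the hyperplane reduces this count greatly. We then partition the rows into sets in which no large subset has a much smaller count.

### 3.1 A Smoothed Count

For a nonempty $A\subseteq[n]$, let
$$\|z\|_A=\min\Big\{\sum_{i\in A}|c_i|\ :\ z=\sum_{i\in A}c_iu_i\Big\},\qquad Z(A)=\sum_{z\in\mathbb Z^d}e^{-\|z\|_A/N},$$
with $\|z\|_A=\infty$ outside the span of $\{u_i\}_{i\in A}$. Neither quantity changes when some of the $u_i$ are negated. If $B\subseteq A$ then $\|z\|_A\le\|z\|_B$.

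**Lemma 1.** *For every nonempty $A$ we have $1\le Z(A)\le e^D$. Furthermore, with $R=2N(D+1)$,*
$$\sum_{z\in\mathbb Z^d:\ \|z\|_A\le R}e^{-\|z\|_A/N}\ \ge\ Z(A)/2.$$

*Proof.* The term $z=0$ gives $Z(A)\ge1$. Since $|u_i|_1\le dQ$, we have $\|z\|_A\ge|z|_1/(dQ)$. Using $\sum_{k\in\mathbb Z}e^{-|k|/s}\le1+2s$ in each coordinate,
$$Z(A)\le\sum_{z\in\mathbb Z^d}e^{-\|z\|_A/(2N)}\le(1+4NdQ)^d=e^D.$$
By the same estimate, the terms of $Z(A)$ with $\|z\|_A>R$ sum to at most $e^{-R/(2N)}e^D=1/e\le Z(A)/2$. □

### 3.2 Small Margins Create Many Lattice Points

Fix a nonempty $A$ and a vector $v$ with $\langle u_i,v\rangle\ne0$ for all $i\in A$, and let $y_i=\operatorname{sign}\langle u_i,v\rangle$. The linear functions that are bounded by one on $A$ and never disagree with $v$ there form a polytope:
$$\mathcal W=\{w\in\operatorname{span}\{u_i\}_{i\in A}\ :\ 0\le y_i\langle u_i,w\rangle\le1\text{ for all }i\in A\}.$$
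For $a\in A$, consider the rows that are at least as close to the hyperplane as $a$:
$$A_a=\{i\in A\ :\ |\langle u_i,v\rangle|\le|\langle u_a,v\rangle|\}.$$
The margin that $v$ itself gives to $a$ may be arbitrarily small. The following lemma provides a replacement for $v$.

**Lemma 2.** *For every $a\in A$,*
$$\max_{w\in\mathcal W}\ y_a\langle u_a,w\rangle\ \ge\ \frac{1}{28N(D+1)}\cdot\frac{Z(A_a)}{Z(A)}.$$

*Proof.* Replacing $u_i$ by $y_iu_i$, we may assume that $\langle u_i,v\rangle>0$ on $A$. Let $\gamma$ be the maximum in question and $\theta=\langle u_a,v\rangle$. A small multiple of the projection of $v$ onto the span lies in $\mathcal W$, so $\gamma>0$.

By linear programming duality there are $\alpha_i,\beta_i\ge0$ with
$$u_a+\sum_{i\in A}\alpha_iu_i=\sum_{i\in A}\beta_iu_i,\qquad\sum_{i\in A}\beta_i=\gamma.\tag{2}$$
By Carathéodory's theorem for cones, applied to $\sum_i\alpha_iu_i$, we may assume that at most $d$ of the $\alpha_i$ are nonzero.

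We round multiples of (2) to the lattice. For integers $0\le k\le1/\gamma$, let
$$z_k=ku_a+\sum_{i\in A}\lfloor k\alpha_i\rfloor u_i\ \in\mathbb Z^d.$$
This differs from $k\sum_i\beta_iu_i$ by a combination of at most $d$ of the $u_i$, with coefficients of magnitude less than one. Also, each coefficient $\lfloor k\alpha_i\rfloor$ is nondecreasing in $k$, and each $\langle u_i,v\rangle$ is positive. Hence
$$\|z_k\|_A\le k\gamma+d\le N,\qquad\langle z_{k'}-z_k,v\rangle\ge(k'-k)\theta\quad\text{for }k'\ge k.\tag{3}$$

Let $S=\{z\in\mathbb Z^d:\|z\|_{A_a}\le R\}$, with $R$ as in Lemma 1. By the definition of $A_a$, every $z\in S$ satisfies $|\langle z,v\rangle|\le R\theta$. Put $\ell=\lfloor2R\rfloor+1$. By (3), the translates $S+z_k$ are pairwise disjoint as $k$ ranges over the multiples of $\ell$ in $[0,1/\gamma]$. There are at least $1/(\gamma\ell)$ such multiples.

By the triangle inequality, (3) and Lemma 1, the contribution of each translate to $Z(A)$ is
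$$\sum_{z\in S}e^{-\|z+z_k\|_A/N}\ \ge\ e^{-1}\sum_{z\in S}e^{-\|z\|_{A_a}/N}\ \ge\ \frac{Z(A_a)}{2e}.$$
Therefore $Z(A)\ge Z(A_a)/(2e\gamma\ell)$. The lemma follows since $\ell\le5N(D+1)$ and $10e<28$. □

The maximizer in Lemma 2 depends on $a$. At the cost of another factor of $N$, one vector serves all rows.

**Lemma 3.** *There is $\bar w\in\mathcal W$ such that $y_a\langle u_a,\bar w\rangle\ge y_a\langle u_a,w\rangle/N$ for all $a\in A$ and $w\in\mathcal W$.*

*Proof.* Let $r=\dim\mathcal W\le d$, let $w_0,\dots,w_r\in\mathcal W$ be the vertices of a simplex of maximal $r$-dimensional volume, and let $\bar w$ be their average. The barycentric coordinates of any $w\in\mathcal W$ lie in $[-1,1]$, since otherwise replacing a vertex by $w$ would increase the volume. The linear function $f(w)=y_a\langle u_a,w\rangle$ is nonnegative at every vertex, so $f(w)\le\sum_sf(w_s)=(r+1)f(\bar w)$. □

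### 3.3 Partitioning the Rows

It remains to control the ratio in Lemma 2. We use a greedy decomposition, similar to the decomposition into dense sources in [13] and to the protocol of Babai, Frankl and Simon for disjointness [14]. The use of bounded precision to limit a volume-like potential has a precedent in outlier removal [15], and counting short integer combinations is central to [16].

**Lemma 4.** *Let $\mu$ be a distribution on $[n]$, $\lambda>0$ and $0<\delta<1$. There are at most $e^{D/\lambda}/\delta$ disjoint sets of rows, of total measure at least $1-\delta$, such that each of these sets $A$ satisfies*
$$\frac{Z(B)}{Z(A)}\ge\Big(\frac{\mu(B)}{\mu(A)}\Big)^{\lambda}\quad\text{for all nonempty }B\subseteq A.\tag{4}$$

*Proof.* Discard rows of measure zero. As long as the set $T$ of remaining rows has $\mu(T)>\delta$, remove from it a nonempty subset $A$ minimizing $Z(A)/\mu(A)^\lambda$. Comparing $A$ with its subsets gives (4). Comparing it with $T$ and using Lemma 1 gives $\mu(A)\ge\mu(T)e^{-D/\lambda}>\delta e^{-D/\lambda}$, which bounds the number of sets. □

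## 4 Between the Rank and the Max-Norm

The parameter $\lambda$ trades the number of sets in the partition against the margin within each set. Balancing the two gives our main result.

**Theorem 1.** *Let $Y$ be a $(d,Q)$-matrix, $\mu$ any distribution on its rows, and $0<\epsilon\le1/2$. There is a matrix $X=UV'$ such that:*

1. *$X_{ij}Y_{ij}\ge0$ for all $i,j$;*
2. *$\mu\{i:X_{ij}Y_{ij}<1\}\le\epsilon$ for every column $j$;*
3. *the rows of $U$ have norm at most $1$, and the rows of $V$ have norm at most*
$$M(\epsilon)=\exp\Big(C\sqrt{d\,\ln(2dQ)\,\ln(1/\epsilon)}\Big),$$
*where $C$ is a universal constant.*

*The matrix $U$ depends only on the $u_i$, $\mu$ and $\epsilon$. In particular, $\mathrm{mc}_\epsilon(Y)\le M(\epsilon)$.*

*Proof.* Let $t=\ln(2/\epsilon)$. If $t>D$, the factorization giving (1) suffices. So assume $t\le D$, and apply Lemma 4 with $\delta=\epsilon/2$ and $\lambda=\sqrt{D/(2t)}$.

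Fix a column $j$ and a set $A$ of the partition. Let $w_{A,j}$ be the vector given by Lemma 3 for $v=v_j$. By Lemmas 2 and 3 and by (4), every $a\in A$ satisfies
$$1\ \ge\ Y_{aj}\langle u_a,w_{A,j}\rangle\ \ge\ \frac1{28N^2(D+1)}\Big(\frac{\mu(A_a)}{\mu(A)}\Big)^\lambda.\tag{5}$$
Call $a$ *exceptional* if $\mu(A_a)<\delta\mu(A)$. If there are exceptional rows, they all lie in $A_b$, where $b$ is an exceptional row maximizing $|\langle u_b,v_j\rangle|$. Their total measure is thus less than $\delta\mu(A)$.

Let $\Gamma=28N^2(D+1)\delta^{-\lambda}$. Set $X_{aj}=\Gamma\langle u_a,w_{A,j}\rangle$ for $a\in A$, and set $X$ to zero on rows not covered by the partition. Property 1 follows from (5). A row with $X_{aj}Y_{aj}<1$ is either exceptional or uncovered, which gives property 2.

To factor $X$ we use barycentric spanners [17], as in [1]. For each $A$, choose among $\{u_i\}_{i\in A}$ a basis $b_1,\dots,b_r$ of their span with maximal volume. Then $u_a=\sum_sc_s(a)b_s$ with $|c_s(a)|\le1$ for all $a\in A$. Give each set $A$ its own block of coordinates.

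- For $a\in A$, row $a$ of $U$ is $(c_s(a)/\sqrt d)_s$ in the block of $A$ and zero elsewhere. Uncovered rows of $U$ are zero.
- Row $j$ of $V$ is $(\Gamma\sqrt d\,\langle b_s,w_{A,j}\rangle)_s$ in the block of $A$, for every $A$.

Then $X=UV'$, the rows of $U$ have norm at most one, and $U$ does not depend on the columns. By the upper bound in (5), each block of a row of $V$ has norm at most $\Gamma d$. The whole row therefore has norm at most
$$\Gamma d\sqrt{e^{D/\lambda}/\delta}\ \le\ 28N^3(D+1)\exp\Big(\lambda t+\frac D{2\lambda}+\frac t2\Big)=28N^3(D+1)\exp\Big(\sqrt{2Dt}+\frac t2\Big).$$
Since $\ln4\le t\le D$ and $d\le D$, this is $\exp(O(\sqrt{Dt}))$. □

Taking the columns to be all halfspaces over $\{0,1\}^d$ gives the embedding described in the abstract. More generally, for fixed $\epsilon$ the bound is $2^{o(d)}$ whenever the entries of one factor have $o(d)$ bits.

**Other Sampling Distributions** Say that a distribution $\mathcal P$ on entries is *$K$-bounded*, for $K\ge1$, if $\mathcal P(i,j)\le K\mu(i)\nu(j)$ for some distributions $\mu$ and $\nu$. The mild dependence on $\epsilon$ in Theorem 1 lets us handle very large $K$.

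**Corollary 1.** *Let $Y$ be a $(d,Q)$-matrix, $\mathcal P$ a $K$-bounded distribution and $0<\epsilon\le1/2$.*

1. *Some $X$ with $\|X\|_{\max}\le M(\epsilon/K)$ has hinge loss $\mathbf E_{\mathcal P}[\max(0,1-X_{ij}Y_{ij})]\le\epsilon$.*
2. *Some rank-one sign matrix $S$ has $\mathbf E_{\mathcal P}[S_{ij}Y_{ij}]\ge1/\big(4M(\tfrac1{2K})\big)$.*

*Proof.* Apply Theorem 1 with $\epsilon/K$. The entries without a margin have $\mathcal P$-measure at most $\epsilon$, and each has loss at most one. For the second part take $\epsilon=1/2$, so that $\mathbf E_{\mathcal P}[X_{ij}Y_{ij}]\ge1/2$. By Grothendieck's inequality, $X/(2\|X\|_{\max})$ is a convex combination of rank-one sign matrices [1, Corollary 2]. □

Lower bounds on the max-complexity are witnessed by distributions under which $Y$ has little correlation with any rank-one sign matrix. For binary factors, the second part shows that any witness achieving correlation $2^{-\Omega(d)}$, as in [5], needs $K\ge2^{\Omega(d/\ln d)}$.

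**Changing Signs** Theorem 1 also gives a nearby *sign* matrix of low max-complexity, which is the form in which the question was asked in [1]. This follows by standard hyperplane rounding, as used for example in [12].

**Corollary 2.** *For $0<\epsilon\le1/2$, every $(d,Q)$-matrix differs in at most a $2\epsilon$ fraction of its entries from a sign matrix $\tilde Y$ with $\mathrm{mc}(\tilde Y)=O(M(\epsilon)^2\ln(1/\epsilon))$.*

*Proof.* Apply Theorem 1 with uniform $\mu$, and write $M=M(\epsilon)$. Normalize the rows of $U$ and $V$, replacing zero rows by arbitrary unit vectors. For a standard Gaussian vector $g$, let $S_{ij}=\operatorname{sign}\langle U_i,g\rangle\operatorname{sign}\langle V_j,g\rangle$. Wherever $X_{ij}Y_{ij}\ge1$ we have $\mathbf E[S_{ij}Y_{ij}]\ge\frac2\pi\arcsin\frac1M\ge\frac2{\pi M}$.

Add $s$ independent copies of $S$, where $s$ is the least odd integer exceeding $\frac{\pi^2}2M^2\ln(1/\epsilon)$. The sum has odd entries and max-norm at most $s$. By Hoeffding's inequality, each entry with $X_{ij}Y_{ij}\ge1$ gets the wrong sign with probability at most $\epsilon$. Let $\tilde Y$ be the sign of a realization with at most the expected number of errors. □

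## 5 Between the Rank and the Trace-Norm

We now show that the square root in Theorem 1 cannot be improved, either in $d$ or in $\ln(1/\epsilon)$, even for the trace-norm.

**Theorem 2.** *There are constants $c,d_0>0$ such that for every $d\ge d_0$:*

1. *For every $2^{-d}\le\epsilon\le1/4$, some $(d,1)$-matrix has $\mathrm{tc}_\epsilon(Y)\ge\exp\big(c\sqrt{d\ln(1/\epsilon)}\big)$.*
2. *For every $d_0/d\le\alpha\le1$, some $(d,1)$-matrix has $\mathrm{tc}_{1-\alpha}(Y)\ge\frac\alpha8\exp\big(c\sqrt{\alpha d}\big)$.*

The second part shows that the fraction $1/(2d)$ obtained from Forster's theorem is optimal up to a factor of $O(\ln^2d)$, even if any polynomial norm is allowed.

To prove the theorem, we find a halfspace with one input at which every bounded low-degree representation without wrong signs is tiny. We then construct a matrix in which that input is common. We will use the following known result.

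**Theorem 3 (Sherstov [5]).** *There are constants $0<c_0<1$ and $p_0$ such that for every $p\ge p_0$ there is a halfspace $h:\{0,1\}^p\to\{\pm1\}$ with $\max_z|h(z)-f(z)|\ge1-2^{-c_0p}$ for every real polynomial $f$ of degree at most $c_0p$.*

Fix $0<c_1\le\min(c_0,1/2)$ whose binary entropy is at most $c_0/2$. Fix an integer $r\ge4$ with $(\sqrt r/2)^{c_1}\ge2^{c_0}$. Both are universal constants.

**Lemma 5.** *For every $p\ge p_0$ there are a halfspace $h$ and a distribution $\pi$ on $\{0,1\}^p$ such that $\pi(0)\ge\frac122^{-c_0p/2}$, and every polynomial $f$ of degree at most $c_1p$ satisfies*
$$\mathbf E_\pi[hf]\le2^{-c_0p}\max_z|f(z)|.\tag{6}$$

*Proof.* Take $h$ from Theorem 3. Every $f$ of degree at most $c_1p$ with $|f|\le1$ has $\min_zh(z)f(z)\le2^{-c_0p}$. The minimax theorem then gives a distribution $\pi$ satisfying (6).

Property (6) depends only on the correlations of $h$ with the multilinear monomials of degree at most $c_1p$, of which there are at most $2^{c_0p/2}$. By Carathéodory's theorem we can preserve these correlations while reducing the support of $\pi$ to at most $2^{c_0p/2}+1$ points. Some point then has the required mass. Complementing coordinates moves it to $0$, and preserves both halfspaces and degrees. □

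**The Construction** We use a sparse variant of Sherstov's pattern matrices [18], analyzed by symmetrization in the manner of Razborov [19]. Let $q\ge2r$ and $\rho=r/q$. The rows of $Y^{p,q}$ are the tuples $(S_1,\dots,S_p)$ of $r$-element subsets of $[q]$. The columns are the tuples $(j_1,\dots,j_p)\in[q]^p$. The *type* of an entry is the vector $z\in\{0,1\}^p$ with $z_k=1$ iff $j_k\in S_k$. The value of the entry is $h(z)$, with $h$ from Lemma 5.

Write $h(z)=\operatorname{sign}(\omega_0+\sum_k\omega_kz_k)$, where the affine form does not vanish on the cube. The vectors
$$u=(1,\mathbf 1_{S_1},\dots,\mathbf 1_{S_p}),\qquad v=(\omega_0,\omega_1e_{j_1},\dots,\omega_pe_{j_p})$$
show that $Y^{p,q}$ is a $(d,1)$-matrix, with a binary factor, for every $d\ge pq+1$. The fraction of entries of type $0$ is $(1-\rho)^p$.

**Lemma 6.** *Let $Y=Y^{p,q}$ have size $n\times m$, and suppose $X_{ij}Y_{ij}\ge0$ for all $i,j$. If $\beta$ is the average of $X_{ij}Y_{ij}$ over the entries of type $0$, then*
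$$\|X\|_\Sigma/\sqrt{nm}\ \ge\ \tfrac\beta4\,2^{c_0p/2}.$$

*Proof.* Let $\tau=\|X\|_\Sigma/\sqrt{nm}$. Permuting $[q]$ separately in each of the $p$ blocks permutes both the rows and the columns. The orbits of this action on entries are exactly the types. Averaging $X$ over the action gives a matrix $\bar X$, of no larger trace-norm, whose entries are a function $f(z)$ of the type. We have $hf\ge0$ everywhere and $h(0)f(0)=\beta$. Expand
$$f=\sum_{T\subseteq[p]}b_T\chi_T,\qquad\chi_T(z)=\prod_{k\in T}(z_k-\rho).$$

Let $G$ be the $\binom qr\times q$ matrix $G_{S,j}=\mathbf 1[j\in S]-\rho$, and let $J$ be the all-ones matrix of the same size. The rows and columns of $G$ sum to zero. The matrix $G'G$ commutes with all permutations of $[q]$ and annihilates the constant vector, so $G$ has $q-1$ equal nonzero singular values. Its entries have mean square $\rho(1-\rho)$, so its normalized trace-norm is
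$$\kappa=\sqrt{(q-1)\rho(1-\rho)}=\sqrt{r(1-1/q)(1-\rho)}\ \ge\ \sqrt r/2\ \ge\ 1.$$

The matrix with entries $\chi_T(z)$ is the tensor product of $G$ in the blocks of $T$ and $J$ in the others. Its normalized trace-norm is $\kappa^{|T|}$. Since $G'J=0$ and $GJ'=0$, these matrices have mutually orthogonal row spaces and mutually orthogonal column spaces. Their trace-norms therefore add:
$$\sum_T|b_T|\kappa^{|T|}=\|\bar X\|_\Sigma/\sqrt{nm}\le\tau.\tag{7}$$

Write $f=f_1+f_2$, where $f_1$ consists of the terms with $|T|\le c_1p$. As $|\chi_T|\le1$ on the cube, (7) gives $|f_1|\le\tau$ and $|f_2|\le\tau\kappa^{-c_1p}\le\tau2^{-c_0p}$. Using $hf\ge0$ and Lemma 5,
$$\tfrac12\,2^{-c_0p/2}\beta\ \le\ \pi(0)h(0)f(0)\ \le\ \mathbf E_\pi[hf]\ =\ \mathbf E_\pi[hf_1]+\mathbf E_\pi[hf_2]\ \le\ 2\tau\,2^{-c_0p}.\qquad\square$$

*Proof of Theorem 2.* For the first part, let $t=\log_2(1/(2\epsilon))$, so that $1\le t\le d$ and $t\ge\frac12\log_2(1/\epsilon)$. Take
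$$p=\lfloor\sqrt{dt}/(8r)\rfloor,\qquad q=2r\lceil p/t\rceil.$$
Then $pq\le2rp^2/t+2rp\le d/2$, and $p\ge p_0$ if $d_0$ is large enough. Since $\rho\le1/2$, the fraction of entries of type $0$ is $(1-\rho)^p\ge4^{-\rho p}\ge2^{-t}=2\epsilon$. Any $X\in\mathrm{SP}_\epsilon(Y^{p,q})$ has a margin on at least half of these entries, so $\beta\ge1/2$. Lemma 6 gives $\mathrm{tc}_\epsilon\ge2^{c_0p/2}/8$, which implies the claim for large $d_0$.

For the second part, take
$$p=\lfloor\sqrt{\alpha d/(4r)}\rfloor,\qquad q=\lceil2rp/\alpha\rceil.$$
Again $p\ge p_0$ for large $d_0$, and $pq\le3rp^2/\alpha\le3d/4$. At most a $p\rho\le\alpha/2$ fraction of the entries have nonzero type. Any $X\in\mathrm{SP}_{1-\alpha}(Y^{p,q})$ therefore has $\beta\ge\alpha/2$, and Lemma 6 gives $\mathrm{tc}_{1-\alpha}\ge\frac\alpha82^{c_0p/2}$. □

## 6 Discussion

Together, Theorems 1 and 2 show that for large $d$ and $2^{-d}\le\epsilon\le1/4$,
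$$c\sqrt{d\ln(1/\epsilon)}\ \le\ \max_Y\ln\mathrm{tc}_\epsilon(Y)\ \le\ \max_Y\ln\mathrm{mc}_\epsilon(Y)\ \le\ C\sqrt{d\ln(2d)\ln(1/\epsilon)},$$
where $Y$ ranges over $(d,1)$-matrices. Abstaining on a constant fraction of the entries thus reduces the exponent in the gap between rank and max-norm to about its square root, and no further. The full gap returns only as $\epsilon$ approaches $2^{-d}$.

A trade-off of the same shape holds for the communication complexity of disjointness under distributions of bounded mutual information [20]. Here it governs the margins of all halfspaces at once. The reason is that the lattice offers a total budget of $O(d\ln d)$ in the logarithm of the count $Z$. A forced margin of $e^{-s}$ uses about $s$ of this budget, so it cannot recur under many successive restrictions of the rows.

**Open Issues** The first question is whether the dependence on $Q$ in Theorem 1 can be removed, so that $\mathrm{mc}_\epsilon(Y)\le\exp(\tilde O(\sqrt d))$ for fixed $\epsilon$ and all real rank-$d$ factorizations. Our proof needs the points $z_k$ of Lemma 2 to lie in a lattice of controlled density, and we see no substitute for this with general real factors.

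The second is what happens when wrong signs are allowed. The lower bound of Section 5 relies on the signs of rare entries, and says nothing about this case. For constant Hamming error or constant hinge loss, the true bound may be much smaller than the ones in Corollaries 1 and 2.

Finally, a factor of $\sqrt{\ln d}$ separates our two exponents. It comes from the rounding error in (3), and we do not know whether it is needed for constant $\epsilon$.

## References

1. Srebro, N., Shraibman, A.: Rank, trace-norm and max-norm. In: Proc. COLT (2005)
2. Buhrman, H., Vereshchagin, N., de Wolf, R.: On computation and communication with small bias. In: Proc. CCC (2007)
3. Sherstov, A.A.: Halfspace matrices. Computational Complexity **17** (2008)
4. Hatami, H., Hosseini, K., Lovett, S.: Sign rank vs discrepancy. Theory of Computing **18** (2022)
5. Sherstov, A.A.: The hardest halfspace. Computational Complexity **30** (2021)
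6. Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci. **65** (2002)
7. Haussler, D.: Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. J. Combin. Theory Ser. A **69** (1995)
8. Servedio, R.A.: Every linear threshold function has a low-weight approximator. Computational Complexity **16** (2007)
9. Srinivasan, S.: On improved degree lower bounds for polynomial approximation. In: Proc. FSTTCS (2013)
10. Kamath, P., Montasser, O., Srebro, N.: Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In: Proc. COLT (2020)
11. Alman, J., Patel, S., Servedio, R.A.: Learning functions of halfspaces. arXiv:2603.08700 (2026)
12. Wunderlich, H.: Inner product is hard for randomized PP protocols. arXiv:2612.35214 (2026)
13. Göös, M., Lovett, S., Meka, R., Watson, T., Zuckerman, D.: Rectangles are nonnegative juntas. SIAM J. Comput. **45** (2016)
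14. Babai, L., Frankl, P., Simon, J.: Complexity classes in communication complexity theory. In: Proc. FOCS (1986)
15. Dunagan, J., Vempala, S.: Optimal outlier removal in high-dimensional spaces. J. Comput. Syst. Sci. **68** (2004)
16. Kane, D.M., Lovett, S., Moran, S.: Near-optimal linear decision trees for $k$-SUM and related problems. J. ACM **66** (2019)
17. Awerbuch, B., Kleinberg, R.: Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In: Proc. STOC (2004)
18. Sherstov, A.A.: The pattern matrix method. SIAM J. Comput. **40** (2011)
19. Razborov, A.A.: Quantum communication complexity of symmetric predicates. Izvestiya: Mathematics **67** (2003)
20. Bottesch, R., Gavinsky, D., Klauck, H.: Correlation in hard distributions in communication complexity. In: Proc. APPROX/RANDOM (2015)
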